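\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\U}{\mathfrak U_d}
\newcommand{\Bd}{\mathcal B_d}
\newcommand{\Tan}{\mathcal T_{\bar\sigma}}
\newcommand{\one}{\mathbf 1}

\title{Block averaging and hierarchical Archimedean copulas:\\
a short proof of the singular limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A homogeneous hierarchical Archimedean copula can be estimated by transforming pairwise dependence summaries and taking the nearest ultrametric. Marconi proved that the root-$n$ error of this estimator converges in law to the projection of a Gaussian vector onto a tangent fan, and that the estimated hierarchy is a binary refinement of the true one with probability tending to one. We give a short, elementary proof under the same hypotheses. A nearest ultrametric is a block average of the data in two ways: over its level sets, and over the blocks of pairs joining two sibling clusters. For almost every vector, the norm of a block average determines the blocks. This makes the nearest point both unique and binary, and the limit law follows from the continuous mapping theorem.
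\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}
\item Least-squares residuals sum to zero between any two sibling clusters.
\item One genericity condition gives both a unique projection and a binary hierarchy.
\item All geometric statements are proved before any limit is taken.
\end{itemize}

\section{Introduction}

A hierarchical Archimedean copula (HAC) is built by nesting Archimedean copulas along a rooted tree \cite{Joe1997,McNeil2008}. If all the nodes belong to a single one-parameter family, the dependence between two variables is set by the parameter at their lowest common ancestor. A decreasing transformation turns these pairwise parameters into an ultrametric. The tree and its parameters can therefore be estimated together, by estimating the pairwise values and fitting an ultrametric by least squares. The set of ultrametrics is not convex, and it has a singularity wherever a vertex of the tree has three or more children.

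The behaviour of this estimator is described by the main theorem of Marconi \cite[Theorem~7]{Marconi2026}. Its rescaled error converges in law to the nearest point of a tangent fan to a Gaussian vector, and its hierarchy is a binary refinement of the true one with probability tending to one. The first conclusion has the form predicted by the general theory of constrained estimation \cite{Geyer1994}, whereas the second uses the structure of ultrametrics. The proof in \cite{Marconi2026}, the only one we know of, begins with the faces, intersections and tangent cones of the ultrametric fan. It obtains the limit law through tightness, subsequences, a Skorokhod representation and a theorem on almost-everywhere uniqueness of nearest points \cite[Proposition~4.2]{Geyer1994}. A separate argument, using optimality conditions on each non-maximal cone, an identity among its generators and a dimension count, shows that the limit avoids these cones. A last step carries this property back from the limit to the estimator.

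Least-squares fitting of ultrametrics is an old problem in classification \cite{Chandon1980}, and the role of block averages in it is known. In particular, Fahey, Ho\c{s}ten, Krieger and Timpe \cite[Theorem~3.4]{Fahey2008} show that the optimum is an orthogonal projection onto the span of a maximal cone, which is a block average. That result leaves open whether the optimum is unique and whether it lies on the boundary of the cone. Davidson and Sullivant \cite[Sections~3.1 and~4.1]{DavidsonSullivant2013} describe least squares near a tree with a single three-way split. They work with the indicator vectors of what we call rectangles below, and they observe that the three directions resolving the split sum to zero.

In this note we derive both conclusions of the theorem from one averaging identity. Call the set of pairs joining two sibling clusters a rectangle. An ultrametric can always be lowered slightly on one rectangle, so the least-squares residual has a non-negative sum there. The rectangles partition the pairs and the total residual is zero, so each of these sums vanishes. The fit is thus the average of the data over its rectangles, and also over its level sets. For generic data, different partitions give averages of different norms. Hence only one partition can be optimal, which gives uniqueness, and every level set is a single rectangle, which forces a binary tree.

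We keep two ideas from \cite{Marconi2026}: the model coincides locally with its tangent fan, and optimality can be tested by joining two siblings and summing the resulting inequalities. Both are proved here in the form we need. The saving comes from applying the second idea to rectangles and to the finite-sample problem. It then gives a formula for the projection, which replaces the face structure of the fan, the general uniqueness theorem, the subsequence argument and the passage back from the limit. We quote only the delta method, the portmanteau and continuous mapping theorems \cite[Chapters~2 and~3]{vanderVaart1998}, and the fact that a non-zero polynomial vanishes on a Lebesgue-null set.

Section~\ref{sec:space} recalls how ultrametrics encode hierarchies and describes them locally. Section~\ref{sec:projection} contains the averaging argument. Section~\ref{sec:clt} defines the estimator and proves the theorem, and Section~\ref{sec:discussion} comments on the scope of the proof.

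\section{Ultrametrics and the tangent fan}
\label{sec:space}

Let $d\ge2$, let $E$ be the set of unordered pairs in $[d]:=\{1,\ldots,d\}$, and put $N:=|E|$. Vectors in $\R^N$ are indexed by $E$. The set of \emph{ultrametrics}, with entries of either sign, is the closed set
\[
\U:=\bigl\{H\in\R^N: H_{ik}\le\max(H_{ij},H_{jk})\text{ for all distinct }i,j,k\bigr\}.
\]
Equivalently, the largest of $H_{ij},H_{ik},H_{jk}$ always occurs at least twice.

We describe a rooted tree by the leaf sets of its internal vertices. Thus a \emph{hierarchy} is a family $\sigma$ of subsets of $[d]$ of size at least two, called \emph{clusters}, such that $[d]\in\sigma$ and any two clusters are nested or disjoint. The \emph{children} of a cluster $A$ are the maximal proper subsets of $A$ among the clusters and singletons; they partition $A$. A hierarchy is \emph{binary} if each cluster has exactly two children, and $\Bd$ is the set of binary hierarchies. We say that $\tau$ \emph{refines} $\sigma$, and write $\sigma\preceq\tau$, if $\sigma\subseteq\tau$.

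Put $I_\sigma:=\sigma\setminus\{[d]\}$. For $A\subseteq[d]$, let $b_A\in\R^N$ be the indicator of the pairs contained in $A$. In particular $b_{[d]}=\one$, and $b_A=0$ if $A$ is a singleton. The following correspondence is classical \cite{Johnson1967}.

\begin{lemma}
\label{lem:tree}
A vector $H$ belongs to $\U$ if and only if, for some hierarchy $\sigma$,
\begin{equation}
\label{eq:tree}
H=r\one-\sum_{A\in I_\sigma}\eta_Ab_A,\qquad r\in\R,\quad \eta_A\ge0.
\end{equation}
In that case exactly one hierarchy, denoted $\sigma(H)$, admits such an expansion with all increments $\eta_A$ positive. Its clusters are the non-singleton classes of the relations
\[
i\sim_tj\iff i=j\text{ or }H_{ij}\le t,
\]
as $t$ ranges over $\R$ or, equivalently, over the entries of $H$.
\end{lemma}

\begin{proof}
If $H\in\U$, the $\sim_t$ are equivalence relations that become coarser as $t$ grows, so their non-singleton classes form a hierarchy $\sigma(H)$. If $t_1<\cdots<t_m$ are the distinct entries of $H$, then
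\[
H=t_m\one-\sum_{k<m}(t_{k+1}-t_k)\sum_{A\text{ class of }\sim_{t_k}}b_A,
\]
which is \eqref{eq:tree} on $\sigma(H)$ with positive increments.

Conversely, assume \eqref{eq:tree} and give each cluster the height $h_A:=r-\sum_{A'\in I_\sigma,\,A'\supseteq A}\eta_{A'}$. Heights are non-decreasing under inclusion, and $H_{ij}$ is the height of the smallest cluster containing $i$ and $j$. The smallest clusters containing $\{i,j\}$ and $\{j,k\}$ are nested, and the larger one contains $\{i,k\}$. Hence $H\in\U$. The non-singleton classes of $\sim_t$ are the maximal clusters of height at most $t$. If all increments are positive, each cluster $A$ is such a class for $t=h_A$, so $\sigma=\sigma(H)$.
\end{proof}

We call $\sigma(H)$ the \emph{reduced hierarchy} of $H$. From now on, fix $H_0\in\U$, put $\bar\sigma:=\sigma(H_0)$, and choose $\delta>0$ such that any two unequal entries of $H_0$ differ by at least $2\delta$. The \emph{tangent fan} of \cite{Marconi2026} is
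\begin{equation}
\label{eq:fan}
\Tan:=\bigcup_{\tau\succeq\bar\sigma}
\Bigl\{a\one-\sum_{A\in I_\tau}\xi_Ab_A:\ a,\xi_A\in\R,\ \ \xi_A\ge0\text{ for }A\notin\bar\sigma\Bigr\}.
\end{equation}
As a finite union of finitely generated cones, it is closed, contains $0$ and is invariant under positive scaling. The next lemma is a version of \cite[Lemma~1]{Marconi2026} with an explicit radius.

\begin{lemma}
\label{lem:local}
Let $\|u\|_\infty<\delta$. Then $H_0+u\in\U$ if and only if $u\in\Tan$, and in that case $\bar\sigma\preceq\sigma(H_0+u)$.
\end{lemma}

\begin{proof}
Suppose that $H:=H_0+u\in\U$. For each entry $t$ of $H_0$, we have $H_{0,ij}\le t$ exactly when $H_{ij}\le t+\delta$. By Lemma~\ref{lem:tree}, $\bar\sigma\preceq\sigma(H)$, and subtracting the expansions \eqref{eq:tree} of $H$ and $H_0$ gives $u\in\Tan$.

Suppose that $u\in\Tan$. The increments of $H_0$ are positive, so $H_0+su$ has the form \eqref{eq:tree} for small $s>0$. For every $s\in(0,1]$, two entries of $H_0+su$ compare as they do in $H_0$ if they are unequal there, and as they do in $u$ otherwise. Membership of $\U$ depends only on these comparisons, so it extends from small $s$ to $s=1$.
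\end{proof}

\section{Projection by block averaging}
\label{sec:projection}

For a non-empty closed set $F\subseteq\R^N$, let $\Pi_F(y)$ be the non-empty set of points of $F$ nearest to $y$ in the Euclidean norm. When there is only one such point, we call it $\pi_F(y)$.

A \emph{rectangle} of a hierarchy is a set of pairs
\[
R=\bigl\{\{i,j\}:i\in B,\ j\in B'\bigr\},
\]
where $B$ and $B'$ are distinct children of the same cluster. We write $\one_R$ for its indicator. The rectangles partition $E$, because two leaves lie in distinct children of exactly one cluster. An ultrametric $H$ is constant on each rectangle of $\sigma(H)$, where it equals the height of the parent of $B$ and $B'$.

\begin{lemma}
\label{lem:average}
If $y\in\R^N$ and $H\in\Pi_{\U}(y)$, then $y-H$ sums to zero over every rectangle of $\sigma(H)$.
\end{lemma}

\begin{proof}
Let $R$ be the rectangle joining $B$ and $B'$, so that
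\[
H-\varepsilon\one_R=H-\varepsilon b_{B\cup B'}+\varepsilon b_B+\varepsilon b_{B'}.
\]
Each of $B,B'$ is a singleton or has a positive increment. For small $\varepsilon>0$, this vector therefore has the form \eqref{eq:tree} on the hierarchy $\sigma(H)\cup\{B\cup B'\}$ and lies in $\U$. Minimality of $\|y-H\|_2$ gives $\langle y-H,\one_R\rangle\ge0$. Since $H+c\one\in\U$ for all $c\in\R$, it also gives
\[
0=\langle y-H,\one\rangle=\sum_R\langle y-H,\one_R\rangle .
\]
Hence every term is zero.
\end{proof}

For a partition $\mathcal P$ of $E$, let $M_{\mathcal P}$ replace each entry of a vector by the average over its block. This is the orthogonal projection onto the vectors that are constant on blocks. Define
\[
\Omega:=\bigl\{z\in\R^N:\|M_{\mathcal P}z\|_2\ne\|M_{\mathcal Q}z\|_2
\text{ for all partitions }\mathcal P\ne\mathcal Q\text{ of }E\bigr\}.
\]
Distinct partitions give distinct symmetric matrices, so
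$\|M_{\mathcal P}z\|_2^2-\|M_{\mathcal Q}z\|_2^2=z^{\mathsf T}(M_{\mathcal P}-M_{\mathcal Q})z$
is a non-zero quadratic form. Thus $\Omega$ is open and invariant under positive scaling, and its complement is Lebesgue-null.

\begin{proposition}
\label{prop:projection}
The following statements hold.
\begin{enumerate}
\item[\textup{(i)}] Each $z\in\Omega$ has a unique nearest point in $\Tan$. The map $\pi_{\Tan}$ is continuous and positively homogeneous on $\Omega$.
\item[\textup{(ii)}] If $z\in\Omega$ and $\|z\|_2<\delta/2$, the only point of $\U$ nearest to $H_0+z$ is $H_0+\pi_{\Tan}(z)$. Its reduced hierarchy is a binary refinement of $\bar\sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\|z\|_2<\delta/2$. Both $\U-H_0$ and $\Tan$ contain $0$, so a point $u$ nearest to $z$ in either set satisfies $\|u\|_\infty\le\|u\|_2\le2\|z\|_2<\delta$. By Lemma~\ref{lem:local}, the two sets agree in this region. Hence
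\begin{equation}
\label{eq:local}
\Pi_{\U}(H_0+z)=H_0+\Pi_{\Tan}(z),
\end{equation}
and every $H=H_0+u$ in this set satisfies $\bar\sigma\preceq\sigma(H)$.

Fix such an $H$. Let $\mathcal R$ be the partition of $E$ into the rectangles of $\sigma(H)$, and $\mathcal L$ its partition into the level sets of $H$, each of which is a union of rectangles. If $H_e=H_f$, then $|H_{0,e}-H_{0,f}|=|u_e-u_f|<2\delta$, so both differences vanish. Thus $u$ is constant on the blocks of both partitions. By Lemma~\ref{lem:average}, the residual $z-u$ sums to zero on the blocks of both. Therefore
\begin{equation}
\label{eq:key}
u=M_{\mathcal R}z=M_{\mathcal L}z.
\end{equation}

Assume now that $z\in\Omega$ as well. Then \eqref{eq:key} forces $\mathcal R=\mathcal L$. A cluster with three or more children would place distinct rectangles in one level set, so $\sigma(H)$ is binary. Moreover,
\[
\|M_{\mathcal R}z\|_2^2=\|z\|_2^2-\|z-u\|_2^2=\|z\|_2^2-\operatorname{dist}(z,\Tan)^2 .
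\]
The right-hand side does not depend on the choice of $H$. Since $z\in\Omega$, it determines $\mathcal R$ and hence $u$. This proves (ii).

Since $\Pi_{\Tan}(tz)=t\,\Pi_{\Tan}(z)$ for $t>0$, uniqueness and homogeneity hold on all of $\Omega$. Finally, if $z_k\to z$ in $\Omega$, the sequence $\pi_{\Tan}(z_k)$ is bounded, and each of its limit points is a point of $\Tan$ nearest to $z$. It therefore converges to $\pi_{\Tan}(z)$.
\end{proof}

\section{Singular asymptotics of the projected estimator}
\label{sec:clt}

We now recall the statistical setting of \cite{Marconi2026}. Let $(C_\theta)_{\theta\in\Theta}$ be the bivariate members of a one-parameter Archimedean family. Let $\kappa(\theta)$ be Kendall's tau of $C_\theta$ divided by its supremum over $\Theta$. It is assumed that $\kappa:\Theta\to(0,1)$ is an increasing homeomorphism, so that the height
\[
h(\theta):=\log\frac{1-\kappa(\theta)}{\kappa(\theta)}
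\]
is a decreasing homeomorphism onto $\R$. The true copula $C_0$ is obtained by nesting members of the family along a hierarchy, with parameters $\theta_A$ that do not decrease from parent to child. Setting all but two arguments equal to one shows that the $(i,j)$ margin of $C_0$ is $C_{\theta_A}$, where $A$ is the smallest cluster containing $i$ and $j$. Put $H_{0,ij}:=h(\theta_A)$. Then $H_0$ has the form \eqref{eq:tree}, the increments being the drops in height from parent to child. So $H_0\in\U$, and $\bar\sigma=\sigma(H_0)$ is the hierarchy left after merging adjacent vertices with equal parameters.

Let $T$ be a real functional of bivariate copulas whose profile $q_T(x):=T(C_{h^{-1}(x)})$ is a homeomorphism from $\R$ onto its image, an open interval. The values of $T$ on the bivariate margins of $C_0$ form the vector $\mathsf T(C_0)=(q_T(H_{0,ij}))_{i<j}$. Given an estimator $\widehat{\mathsf T}_n$ of this vector, define $\widehat H_n$ by applying $q_T^{-1}$ to each entry when $\widehat{\mathsf T}_n\in q_T(\R)^N$, and arbitrarily otherwise. The projected estimator is any measurable choice
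\[
\widehat H_n^\Pi\in\Pi_{\U}(\widehat H_n).
\]
The hypotheses are those of \cite{Marconi2026}, with the same labels.

\begin{quote}
\textbf{(P)} Near each $H_{0,ij}$ the profile $q_T$ is differentiable, the matrix $D_T:=\operatorname{diag}(q_T'(H_{0,ij}))_{i<j}$ is invertible, and
\[
\sqrt n\bigl(\widehat{\mathsf T}_n-\mathsf T(C_0)\bigr)\Rightarrow Z\sim\mathcal N_N(0,\Sigma_T).
\]
\end{quote}

\begin{quote}
\textbf{(D)} The law of $D_T^{-1}Z$ is absolutely continuous on $\R^N$.
\end{quote}

\begin{theorem}[{Marconi \cite[Theorem~7]{Marconi2026}}]
\label{thm:main}
Assume \textup{(P)} and \textup{(D)}. Then $D_T^{-1}Z$ almost surely has a unique nearest point in $\Tan$, and
\begin{gather}
\sqrt n\bigl(\widehat H_n^\Pi-H_0\bigr)\Rightarrow\pi_{\Tan}(D_T^{-1}Z),\label{eq:clt}\\
\PP\bigl(\bar\sigma\preceq\sigma(\widehat H_n^\Pi)\in\Bd\bigr)\longrightarrow1.\label{eq:binary}
\end{gather}
Consequently, $\PP(\sigma(\widehat H_n^\Pi)=\bar\sigma)$ tends to $1$ if $\bar\sigma\in\Bd$, and to $0$ otherwise.
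\end{theorem}

\begin{proof}
Put $z_n:=\widehat H_n-H_0$ and $Y:=D_T^{-1}Z$. By (P), $\widehat{\mathsf T}_n$ lies in the open set $q_T(\R)^N$ with probability tending to one, and the delta method gives $\sqrt n\,z_n\Rightarrow Y$. In particular $z_n\to0$ in probability. By (D), $\PP(Y\in\Omega)=1$. Since $\Omega$ is open and invariant under positive scaling, the portmanteau theorem gives $\PP(z_n\in\Omega)=\PP(\sqrt n\,z_n\in\Omega)\to1$.

Thus Proposition~\ref{prop:projection}(ii) applies to $z_n$ with probability tending to one. When it does,
\[
\sqrt n\bigl(\widehat H_n^\Pi-H_0\bigr)=\pi_{\Tan}(\sqrt n\,z_n)
\qquad\text{and}\qquad
\bar\sigma\preceq\sigma(\widehat H_n^\Pi)\in\Bd .
\]
This proves \eqref{eq:binary}. By Proposition~\ref{prop:projection}(i), the map equal to $\pi_{\Tan}$ on $\Omega$ and to zero elsewhere is almost surely continuous at $Y$, so the continuous mapping theorem gives \eqref{eq:clt}. The last assertion follows from \eqref{eq:binary}, because a binary hierarchy is its own only refinement.
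\end{proof}

The Gaussian limit at a binary hierarchy and the recovery of $\bar\sigma$ by thresholding $\widehat H_n^\Pi$, also obtained in \cite{Marconi2026}, follow from \eqref{eq:local}. That identity does not require $z\in\Omega$, so (D) can be dropped.

\begin{corollary}
Assume \textup{(P)}.
\begin{enumerate}
\item[\textup{(i)}] If $\bar\sigma\in\Bd$, then $\sqrt n(\widehat H_n^\Pi-H_0)\Rightarrow P_{\bar\sigma}D_T^{-1}Z$, where $P_{\bar\sigma}$ is the orthogonal projection onto the span of $\{b_A:A\in\bar\sigma\}$.
\item[\textup{(ii)}] If $\varepsilon_n\to0$ and $\sqrt n\,\varepsilon_n\to\infty$, then deleting from $\sigma(\widehat H_n^\Pi)$ the non-root clusters with increment at most $\varepsilon_n$ leaves $\bar\sigma$ with probability tending to one.
\end{enumerate}
\end{corollary}

\begin{proof}
As above, $\sqrt n\,z_n\Rightarrow D_T^{-1}Z$, and we may work on the event $\|z_n\|_2<\delta/2$. In case (i), \eqref{eq:fan} is the stated span, so \eqref{eq:local} reads $\widehat H_n^\Pi-H_0=P_{\bar\sigma}z_n$.

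For (ii), both $\widehat H_n^\Pi$ and $H_0$ have expansions \eqref{eq:tree} on $\sigma(\widehat H_n^\Pi)\succeq\bar\sigma$. The increments of $H_0$ are fixed positive numbers on $I_{\bar\sigma}$ and zero elsewhere. On a given hierarchy, each increment is the difference of two specified entries. Corresponding increments therefore differ by at most $2\|\widehat H_n^\Pi-H_0\|_\infty\le4\|z_n\|_2=o_{\PP}(\varepsilon_n)$, which proves the claim.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Identity \eqref{eq:key} explains why the estimator splits a multifurcation. A vertex with three or more children can survive the fit only if the data have exactly the same average between every two of its children. Under (P) and (D), the probability of such a tie tends to zero.

The copula model enters the proof only through the delta method, and Gaussianity is never used. Let $\widehat H_n$ be any estimator of an ultrametric $H_0$ such that $a_n(\widehat H_n-H_0)\Rightarrow Y$, where $a_n\to\infty$ and $\PP(Y\in\Omega)=1$. The same argument gives $a_n(\widehat H_n^\Pi-H_0)\Rightarrow\pi_{\Tan}(Y)$ together with \eqref{eq:binary}. The limit law need not have a density: it suffices that it give no mass to finitely many explicit quadrics, which depend only on $d$.

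\end{document}
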